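\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eig}{\textup{EIG}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}

\title{The Sample Complexity of Variational Bayesian\\ Experimental Design without Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational estimators of the expected information gain train a bound and then evaluate it by Monte Carlo. Foster et al.\ (2019) proved that, with $T$ samples, they reach the tightest bound in the variational family at rate $T^{-1/2}$, if the objective is strongly convex and the number $P$ of parameters is fixed. We remove convexity and uniqueness of the optimum, and we determine the dependence on $P$. For analytic objectives with two moments that satisfy a Polyak--\L ojasiewicz inequality near the optimal level, the globally tightest bound can be estimated to accuracy $\eps$ from $\Theta(\eps^{-2}+P)$ samples. If gradient flow reaches that level, the sample complexity falls to $\eps^{-2}+P^{1-\Theta(1/\log(1/\eps))}$, which is sublinear in $P$. Every estimator that trains and then evaluates needs $\Omega(P/\eps)$ samples.
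\end{abstract}

\section{Introduction}

Before a survey, a clinical study or a psychology trial is run, someone has to decide what to measure. Bayesian optimal experimental design (BOED) makes this decision with a prior $p(\theta)$ and a model $p(y|\theta,d)$ for the outcome $y$ of each design $d$. Designs are ranked by their expected information gain (EIG) \citep{lindley},
\begin{equation}
\eig(d)\triangleq\E_{p(y,\theta|d)}\left[\log\frac{p(\theta|y,d)}{p(\theta)}\right].
\end{equation}
The posterior in this expression is rarely available. Foster et al.\ \citep{foster} proposed to replace it, or the marginal of $y$, by a trained variational approximation, which turns the EIG into a bound that is an ordinary expectation. Their main theorem states that the resulting estimator converges to the tightest bound in the family at rate $\mathcal O(T^{-1/2})$, where $T$ is the total number of training steps and evaluation samples.

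Two things limit this guarantee. First, it assumes a strongly convex objective with a unique minimizer. Flexible families have local optima and whole manifolds of equivalent parameters. Second, its constant hides the number $P$ of variational parameters. Training leaves a bias of order $P/T$, so the Monte Carlo rate holds uniformly only for $P\lesssim\sqrt T$. Both problems get worse as the family is enlarged to bring the bound closer to the EIG.

We address both by estimating the optimal value directly. For analytic objectives, we obtain the following.
\begin{itemize}
\item The \emph{global} optimum can be estimated with error $CT^{-1/2}$, with $C$ independent of $P$, as soon as $T\ge CP$. Local optima and manifolds of minimizers are allowed.
\item If gradient flow on the population objective reaches the optimal level, any fixed accuracy can be attained with $P^{1-c}$ samples for some $c>0$. This is too few to train the approximation.
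\item Lower bounds show that both sample sizes are optimal, the second up to the constant in the exponent.
\end{itemize}
We also give a version for finitely smooth objectives, which includes the smoothness assumed in \citep{foster}.

The best general debiasing result that we know of reaches the Monte Carlo rate in dimension $o(T/\log^2T)$, for analytic functionals \citep{chang}. Sublinear sample sizes were known for linear prediction problems \citep{kong}. Neither result covers our setting, in which the optimal value need not even be a differentiable functional of the objective. Throughout, we measure cost by the number of samples drawn from the model. Our estimators need much more arithmetic than stochastic gradient descent (see Section~\ref{sec:discussion}).

\section{Background}

Fix a design $d$. The posterior and marginal bounds of \citep{foster} are
\begin{equation}
\E_{p(y,\theta|d)}\left[\log\frac{q_p(\theta|y,d,\phi)}{p(\theta)}\right]\le\eig(d)\le
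\E_{p(y,\theta|d)}\left[\log\frac{p(y|\theta,d)}{q_m(y|d,\phi)}\right].
\end{equation}
The first, due to \citep{ba}, does not require evaluations of the likelihood. Up to sign, the tightest bound of either kind has the form
\begin{equation}
\mu^*\triangleq\min_{\phi\in\Phi}\mu(\phi),\qquad \mu(\phi)\triangleq\E[f(X,\phi)],\qquad \Phi\subset\R^P,
\end{equation}
where $X=(y,\theta)$ is one sample from the model. The same holds for the variational nested Monte Carlo bound when reparameterization noise is included in $X$. The marginal-plus-likelihood approximation, with separately trained factors, is a difference of two such values. We write $\Delta(\phi)\triangleq\mu(\phi)-\mu^*$.

A \emph{two-stage estimator} $\hat\mu_N(\phi_K)$ computes $\phi_K\in\Phi$ from $K$ samples and averages $f(\cdot,\phi_K)$ over $N$ fresh ones. Theorem~1 of \citep{foster} assumes that $\sup_\phi\|f(X,\phi)\|_2<\infty$, where $\|\cdot\|_2$ is the $L^2$ norm. It also assumes that every $f(x,\cdot)$ is strongly convex, along with the smoothness and moment conditions of \citep{moulines}. For averaged stochastic gradient descent it concludes that
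\begin{equation}\label{eq:foster}
\|\hat\mu_N(\phi_K)-\mu^*\|_2=\mathcal O(N^{-1/2}+K^{-1/2}).
\end{equation}

We choose units in which $\Phi$ is the closed Euclidean unit ball and the second moment of $f$ is at most one. We write $|\cdot|$ for the Euclidean norm on $\C^P$, and $\Omega_\rho\triangleq\{z\in\C^P:\operatorname{dist}(z,\Phi)<\rho\}$. Matrices and multilinear forms carry the operator norm. A holomorphic function is \emph{real} if it takes real values at real points. The constants $c,C>0$ may change from line to line. They depend only on the parameters $\rho,\nu,\tau,s$ introduced below, which the estimators may use. They never depend on $P$.

\section{Polynomial Estimators}\label{sec:method}

Each sample gives us a whole function $Y_i\triangleq f(X_i,\cdot)$, whose mean is $\mu$. Any polynomial functional of $\mu$ can therefore be estimated without bias. Our plan is to approximate $\mu^*$ by such a polynomial, of degree $\mathcal O(\log(1/\eps))$. The four lemmas in this section are proved in Appendix~\ref{app:method}.

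Our regularity condition is the second moment bound of \citep{foster}, imposed on a complex neighbourhood of $\Phi$.

\begin{assumption}\label{ass:analytic}
For some $\rho\in(0,1]$, each $f(x,\cdot)$ extends holomorphically to $\Omega_\rho$, and $\sup_{z\in\Omega_\rho}\|f(X,z)\|_2\le1$.
\end{assumption}

The supremum is outside the expectation, so each of the $P$ coordinates of the gradient may carry noise of order one. We view $Y_i$ and $\mu$ as elements of the space $\cH$ of functions that are holomorphic on $\Omega_{\rho/2}$ and continuous on its closure, with the supremum norm.

\paragraph{Expandable maps}
For a subset $\cK$ of a Banach space, let $\cK^\delta$ be its open $\delta$-neighbourhood.

\begin{definition}
Let $E,E'$ be complex Banach spaces and $\cK\subset E$. A map $F:\cK\to E'$ is \emph{expandable} with constants $A\ge1$, $\delta>0$ and $\lambda\in(0,1)$ if there are continuous polynomials $F_k:E\to E'$, $k\ge0$, such that
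\[
\deg F_k\le A(k+1),\qquad \sup_{\cK^\delta}\|F_k\|\le A\lambda^k,\qquad F=\sum_{k\ge0}F_k\ \text{ on }\cK .
\]
\end{definition}

Whenever we call a map expandable, we mean that its constants do not depend on $P$. Two rules allow us to build such maps.

\begin{lemma}\label{lem:calculus}
\begin{enumerate}
\item If $\cK$ is bounded and star-shaped, every bounded holomorphic map on $\cK^\delta$ is expandable on $\cK$. The constants depend only on $\delta$, the bound, and the diameter of $\cK$.
\item If $F$ is expandable on $\cK$ and $G$ is expandable on $F(\cK)$, then $G\circ F$ is expandable on $\cK$. The constants depend only on those of $F$ and $G$.
\end{enumerate}
\end{lemma}

\paragraph{The estimator $\hat V$}
Suppose that $V=\sum_kV_k$ is an expandable real-valued functional on $\cK\subset\cH$. Truncate the series to a polynomial $Q(g)=\sum_{k=0}^mQ_k[g,\dots,g]$, where $Q_k$ is symmetric and $k$-linear. We estimate $V(\mu)$ by the U-statistic \citep{hoeffding}
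\begin{equation}\label{eq:ustat}
\hat V\triangleq\operatorname{Re}\sum_{k=0}^m\binom Tk^{-1}\sum_{1\le i_1<\dots<i_k\le T}Q_k[Y_{i_1},\dots,Y_{i_k}].
\end{equation}

\begin{lemma}\label{lem:ustat}
For each $\eps\in(0,\frac12]$ there is a truncation, of degree $m\le C\log(1/\eps)$, with the following property. If Assumption~\ref{ass:analytic} holds, $\mu\in\cK$, and
\begin{equation}\label{eq:T}
T\ge C\left(\eps^{-2}+P^{1-c/\log(1/\eps)}\right),
\end{equation}
then $\|\hat V-V(\mu)\|_2\le\eps$. In particular, error $CT^{-1/2}$ is attained whenever $T\ge CP$. Here $c$ and $C$ depend only on $\rho$ and the constants of $V$.
\end{lemma}

The usual variance bound for \eqref{eq:ustat} loses a factorial in the order of each term, which leads to logarithmic losses in the sample size. We recover this factorial by comparing $Y_i$ with a complex Gaussian process.

\paragraph{Flat directions}
In place of convexity we use the Polyak--\L ojasiewicz (PL) inequality \citep{polyak,karimi}, and we require it only near the optimal level.

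\begin{assumption}\label{ass:pl}
Some minimizer of $\mu$ has norm at most $\frac12$. For some $\nu\in(0,1]$, we have $|\nabla\mu(\phi)|^2\ge2\nu\Delta(\phi)$ at every $\phi\in\Phi$ with $\Delta(\phi)\le\nu$.
\end{assumption}

The minimizers may now form a manifold. The derivative of $g\mapsto\min_\Phi g$ at $\mu$ in a direction $h$ is then the minimum of $h$ over that manifold \citep{shapiro}. This is not linear in $h$, so the minimum has no Taylor series. We therefore look for a different functional that is holomorphic and agrees with the minimum on PL objectives. The next lemma provides one: a quadratic penalty on the flat directions restores local strong convexity and leaves the optimal value exactly unchanged.

\begin{lemma}\label{lem:pin}
Let Assumption~\ref{ass:pl} hold, and let $\nabla^2\mu$ be bounded by $L\ge1$ and $L$-Lipschitz on $\Phi$. Suppose that $|\phi|\le\frac12$ and $R\triangleq\sqrt{2\Delta(\phi)/\nu}\le\nu^2/(12L^2)$. Then
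\begin{enumerate}
\item $|\nabla\mu(\phi)|\le LR$, and the eigenvalues of $\nabla^2\mu(\phi)$ lie in $J\triangleq[-\nu/4,\nu/4]\cup[3\nu/4,\infty)$;
\item if $\Pi$ is the spectral projector of $\nabla^2\mu(\phi)$ for the interval $[-\nu/4,\nu/4]$, then $w\mapsto\mu(\phi+w)+\frac12w^\top\Pi w$ has a real critical point $w^\circ$ with $|w^\circ|\le2LR/\nu$, at which its value is $\mu^*$.
\end{enumerate}
\end{lemma}

\paragraph{Two expandable maps}
To use Lemma~\ref{lem:pin} we have to solve the penalized problem, and we need a point $\phi$ at which to pose it. The population gradient flow can supply such a point. We cannot locate this point from a sublinear number of samples, but we can substitute its expansion into that of the penalized value. Let $\cG$ be the space of bounded holomorphic functions on $\{w\in\C^P:|w|<\rho/4\}$, with the supremum norm.

\begin{lemma}\label{lem:maps}
\begin{enumerate}
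\item Fix $M\ge1$. There are $b>0$ and $r\in(0,\rho/8]$, depending only on $M,\nu,\rho$, with the following property. Let $\cS$ be the set of real $h\in\cG$ such that $\|h\|\le M$, $|\nabla h(0)|\le b$, and the eigenvalues of $\nabla^2h(0)$ lie in $J$. Let $\Pi_h$ be the spectral projector of $\nabla^2h(0)$ for $[-\nu/4,\nu/4]$. Then for $h\in\cS$ the problem
\[
W(h)\triangleq\min_{w\in\R^P,\ |w|\le r}\left\{h(w)+\tfrac12w^\top\Pi_hw\right\}
\]
is $\nu/2$-strongly convex, and $W$ is expandable on $\cS$.
\item Fix $t>0$. Let $\cK_t$ be the set of real $g\in\cH$ with $\|g\|\le1$ for which the solution of $\dot z_g=-\nabla g(z_g)$, $z_g(0)=0$, satisfies $|z_g|\le\frac12$ on $[0,t]$. Then $g\mapsto g(z_g(t)+\cdot)\in\cG$ is expandable on $\cK_t$, with constants depending only on $t$ and $\rho$.
\end{enumerate}
\end{lemma}

\section{Convergence rates}\label{sec:rates}

The sample complexity depends on whether the family could be trained if data were unlimited.

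\begin{assumption}\label{ass:flow}
The gradient flow $\dot\phi=-\nabla\mu(\phi)$ started at $\phi(0)=0$ satisfies $|\phi(t)|\le\frac12$ for all $t$, and $\Delta(\phi(\tau))\le\nu$ for a given time $\tau$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let $X_1,\dots,X_T$ be i.i.d., and let Assumptions~\ref{ass:analytic} and~\ref{ass:pl} hold.
\begin{enumerate}
\item There is an estimator $\hat\mu$ such that
\[
\|\hat\mu-\mu^*\|_2\le CT^{-1/2}\qquad\text{whenever }T\ge CP.
\]
\item If Assumption~\ref{ass:flow} also holds, then for each $\eps\in(0,\frac12]$ there is an estimator $\hat\mu$ such that
\[
\|\hat\mu-\mu^*\|_2\le\eps\qquad\text{whenever }T\ge C\left(\eps^{-2}+P^{1-c/\log(1/\eps)}\right).
\]
\end{enumerate}
The estimators use no knowledge of the law of $X$ beyond $\rho$, $\nu$ and, in part 2, $\tau$.
\end{theorem}

The upper bounds of this section are proved in Appendix~\ref{app:rates}. Our next result, proved in Appendix~\ref{app:lower}, shows that both parts of Theorem~\ref{thm:main} are sharp and that a better optimizer cannot deliver them.

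\begin{theorem}\label{thm:lower}
There are absolute constants $\nu_0,\eps_0,c,C>0$ such that the following holds for all $P$, $\rho\le1$, $\nu\le\nu_0$ and $\eps\le\eps_0$. Consider estimators that know $f$ and have $L^2$ error at most $\eps$ throughout a class of problems.
\begin{enumerate}
\item On the class given by Assumptions~\ref{ass:analytic} and~\ref{ass:pl}, they need $T\ge c(\eps^{-2}+P)$.
\item On the class given by Assumptions~\ref{ass:analytic}--\ref{ass:flow} with $\tau\ge16\log(2/\nu)$, they need $T\ge c(\eps^{-2}+P^{1-C/\log(1/\eps)})$. This remains true if $\mu$ is required to be $\frac1{32}$-strongly convex.
\item On that strongly convex class, two-stage estimators need $K\ge cP/\eps$, whatever the training procedure.
\end{enumerate}
\end{theorem}

Taking $\eps$ proportional to $T^{-1/2}$ in part 2 gives $\log P\le\log T+\mathcal O(1)$ for large $T$. Thus $P=\mathcal O(T)$ is exactly the range in which the Monte Carlo rate holds uniformly, with or without convexity. By part 3, two-stage estimators are confined to $P=\mathcal O(\sqrt T)$.

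\paragraph{Dropping the PL inequality}
The loss along the population gradient flow can be estimated without any condition on the optimum.

\begin{corollary}\label{cor:curve}
Let Assumption~\ref{ass:analytic} hold and suppose that $|\phi(\cdot)|\le\frac12$ on $[0,t]$. Then $\mu(\phi(t))$ can be estimated to accuracy $\eps$ with the sample size \eqref{eq:T}, where $c$ and $C$ depend on $t$ and $\rho$. In particular, if $\mu$ is convex and has a minimizer of norm at most $\frac14$, then $C_\eps P^{1-c_\eps}$ samples suffice to estimate $\mu^*$ to accuracy $\eps$, where $c_\eps,C_\eps>0$ depend only on $\eps$ and $\rho$.
\end{corollary}

\paragraph{Dropping analyticity}
With finitely many derivatives we keep the training stage and change only the evaluation stage.

\begin{theorem}\label{thm:smooth}
Let $s\ge3$ be an integer and let Assumption~\ref{ass:pl} hold. Suppose that each $f(x,\cdot)$ is $s-1$ times continuously differentiable and that $D^{s-1}\mu$ is $1$-Lipschitz on $\Phi$. Suppose also that $\|D^jf(X,\phi)[u_1,\dots,u_j]\|_2\le1$ for all $0\le j<s$, $\phi\in\Phi$ and real unit vectors $u_i$. Let $\phi_K$, with $|\phi_K|\le\frac12$, be the output of any training procedure. Given $N\ge CP$ fresh samples, there is an estimator with
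\[
\|\hat\mu-\mu^*\|_2\le C\left(N^{-1/2}+\big\|\Delta(\phi_K)^{s/2}\big\|_2\right).
\]
\end{theorem}

The corresponding two-stage bound is $N^{-1/2}+\|\Delta(\phi_K)\|_2$, so the optimization error has been raised to the power $s/2$. On a ball whose inner half contains the minimizer, the assumptions behind \eqref{eq:foster} imply those of Theorem~\ref{thm:smooth} with $s=3$, after rescaling.

\paragraph{Error relative to the EIG}
The remaining error is the gap between the tightest bound and $\eig(d)$. It vanishes if the family contains the target distribution. Otherwise, suppose that families with $P$ parameters have gap $\mathcal O(P^{-\alpha})$ and satisfy Assumptions~\ref{ass:analytic} and~\ref{ass:pl} with fixed constants. Taking $P$ proportional to $T$ in Theorem~\ref{thm:main} then estimates the EIG itself at rate $T^{-\min\{\alpha,1/2\}}$. Balancing the gap against a training bias of $P/T$ gives only $T^{-\min\{\alpha/(1+\alpha),1/2\}}$.

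\section{Related work}

For \textbf{two-stage EIG estimators}, Li, Baptista and Marzouk \citep{li} refine \eqref{eq:foster} by optimizing the split of samples between training and evaluation. Rates for stochastic gradient descent under the PL inequality are given in \citep{karimi}. All such estimators are subject to part 3 of Theorem~\ref{thm:lower}. \textbf{Multilevel Monte Carlo} \citep{goda} estimates the EIG itself at rate $T^{-1/2}$. It needs likelihood evaluations and moment bounds on importance weights, whereas our results also apply to the posterior bound in implicit models.

\textbf{Bias reduction for smooth functionals} goes back to \citep{ink}. Lin et al.\ \citep{lin} show that the jackknife extends the Monte Carlo rate for Z-estimators from $P\lesssim T^{1/2}$ to roughly $P\lesssim T^{2/3}$. Taylor expansion gives the rate $T^{-1/2}+(P/T)^{s/2}$ for functionals of smoothness $s$ \citep{koltchinskii,zhou}. The use of U-statistics in \eqref{eq:ustat}, and of a Taylor polynomial at a pilot point in Theorem~\ref{thm:smooth}, comes from this literature. Closest to part 1 of Theorem~\ref{thm:main} is the work of Chang and Kuchibhotla \citep{chang}. They let the order grow like $\log T$ and obtain efficient estimators of analytic functionals in effective dimension $o(T/\log^2T)$. Under Assumption~\ref{ass:analytic}, Lemma~\ref{lem:ustat} gives the rate without the logarithms and without a pilot estimate.

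Closest to part 2 is the work of Kong and Valiant \citep{kong} on \textbf{estimating learnability}. They used polynomial approximation to estimate the optimal risk of well-conditioned linear regression, with the same form of sublinear exponent as in \eqref{eq:T}, and also treated a linear classification model. Our result shows that the phenomenon requires neither a linear predictor nor convexity.

We borrow three further ideas. Continuing a power series along a segment by composition with a map of the disc is the interpolation method of Barvinok \citep{barvinok}. The local geometry of PL functions, including the gap in the Hessian spectrum, is described by Rebjock and Boumal \citep{rebjock}. Our lower bounds use the second moment method for spiked tensors \citep{montanari}.

\section{Example}

We verify the assumptions for an amortized posterior with a two-layer encoder. Let $\theta$ be scalar, with $\E\theta^4\le C$ and $\|\log p(\theta)\|_2\le C$. Let $\psi(y)\in\R^n$ be features with $\E[\psi\psi^\top]\succeq I$ and $\E e^{v^\top\psi}\le Ce^{C|v|^2}$ for all $v$. Take
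\[
q_p(\theta|y,d,\phi)=N\big(\sigma(u^\top B\psi(y)),1\big),\qquad \sigma(x)=x+\tfrac12\sin x,\qquad \phi=(u-u_0,B),
\]
where $B$ has any number of rows and $u_0$ is fixed with $|u_0|=2+12\|\theta\|_2$. Suppose that the posterior mean is $\sigma(\beta_*^\top\psi(y))$ for some $\beta_*$. The posterior need not be Gaussian. The minimizers of this objective are not isolated, so \eqref{eq:foster} does not apply.

Up to an additive constant, $f=\frac12(\theta-\sigma(u^\top B\psi))^2+\log p(\theta)$. This is entire in $\phi$. Since $|\sigma(z)|\le|z|+e^{|z|}$, its second moment is bounded on $\Omega_1$ independently of the dimensions.

Write $\mu(\phi)=\ell(B^\top u)$ and $D=\E((\beta-\beta_*)^\top\psi)^2\ge|\beta-\beta_*|^2$. From $\frac12\le\sigma'\le\frac32$ we get $\nabla\ell(\beta)^\top(\beta-\beta_*)\ge D/4$ and $0\le\ell(\beta)-\ell(\beta_*)\le9D/8$. Hence, on $\Phi$,
\[
|\nabla\mu|^2\ge|u|^2|\nabla\ell|^2\ge\tfrac1{18}(|u_0|-1)^2\big(\mu-\ell(\beta_*)\big).
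\]
Also $\mu(0)-\ell(\beta_*)\le\frac12\E\theta^2$. By the computation in \eqref{eq:length} below, the flow from $0$ has length at most $6\|\theta\|_2/(|u_0|-1)<\frac12$, and its loss tends to $\ell(\beta_*)$ exponentially. After $f$ is divided by a constant, Assumptions~\ref{ass:analytic}--\ref{ass:flow} therefore hold uniformly in the number of features and the width of the encoder.

\section{Discussion}\label{sec:discussion}

Estimating the tightest variational bound takes fewer samples than finding an approximation that attains it. The Monte Carlo rate persists until the number of parameters is proportional to the number of samples, and it does not depend on convexity. Below that threshold, the value can still be estimated when gradient flow would reach it.

These are statements about sample size. The sum in \eqref{eq:ustat} has $T^{\mathcal O(\log(1/\eps))}$ terms, part 1 of Theorem~\ref{thm:main} uses an exhaustive search, and the constants deteriorate quickly as $\nu$ and $\rho$ decrease. We do not claim an improvement in running time. Our lower bounds concern the general class of objectives, and particular variational families may be easier. Finding fast implementations is the main open problem.

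\appendix

\section{Details for polynomial estimators}\label{app:method}

We use Cauchy's estimate in the following form. If $F$ is holomorphic and bounded by $M$ on the ball of radius $\delta$ about a point $g$ of a Banach space, then
\begin{equation}\label{eq:cauchy}
\|D^jF(g)\|/j!\le M(e/\delta)^j.
\end{equation}
This is the one-variable estimate combined with the polarization constant $j^j/j!\le e^j$. In particular, there is $L=L(\rho)\ge1$ such that the first three derivatives of every $g\in\cH$ are bounded by $L\|g\|$ on $\Omega_{\rho/4}$.

\subsection{Expandable maps}

\begin{proof}[Proof of Lemma~\ref{lem:calculus}]
\emph{Part 1.} Let $\cK$ be star-shaped about $g_0$ with diameter $D$. Assume that $\delta\le1$ and that $\|F\|\le M$ on $\cK^\delta$. Let $U\subset\C$ be the open $\delta/(2D+2)$-neighbourhood of $[0,1]$. Given $g\in\cK^{\delta/2}$ and $\zeta\in U$, choose $g'\in\cK$ and $\zeta'\in[0,1]$ within these distances. Then
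\[
\|\zeta(g-g_0)-\zeta'(g'-g_0)\|\le|\zeta-\zeta'|\,\|g-g_0\|+\|g-g'\|<\delta,
\]
so $g_0+\zeta(g-g_0)\in\cK^\delta$.

Let $\chi$ map the unit disc conformally onto $U$ with $\chi(0)=0$, rotated so that $\lambda\triangleq\chi^{-1}(1)\in(0,1)$. For $g\in\cK^{\delta/2}$ we can write
\[
F\big(g_0+\chi(\omega)(g-g_0)\big)=\sum_{k\ge0}c_k(g)\omega^k,\qquad|\omega|<1,
\]
with $\|c_k(g)\|\le M$. Since $\chi(0)=0$, the coefficient $c_k(g)$ is a fixed linear combination of the terms $D^jF(g_0)[g-g_0,\dots,g-g_0]$ with $j\le k$. It is therefore a continuous polynomial in $g$ of degree at most $k$. Take $F_k=\lambda^kc_k$.

\emph{Part 2.} We may use common constants $A,\delta,\lambda$ for $F$ and $G$. Put $\varrho=\lambda^{-1/2}>1$, and choose $k_0$ with $2A\sum_{k>k_0}\lambda^{k/2}\le\delta/2$. For $g\in\cK^\delta$ and $|\omega|\le\varrho$, define
\[
F(g,\omega)=\sum_{k\le k_0}F_k(g)+\sum_{k>k_0}F_k(g)\omega^k.
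\]
Then $\|F(g,\omega)-F(g,1)\|\le\delta/2$. The map $F(\cdot,1)$ is holomorphic and bounded by $A/(1-\lambda)$ on $\cK^\delta$. By \eqref{eq:cauchy}, it sends $\cK^{\delta'}$ into $F(\cK)^{\delta/2}$ for some $\delta'=\delta'(A,\delta,\lambda)\in(0,\delta]$. So for $g\in\cK^{\delta'}$, the function
\[
H(g,\omega)=\sum_{j\ge0}G_j\big(F(g,\omega)\big)\omega^j
\]
is holomorphic in $|\omega|<\varrho$ and bounded by $A/(1-\sqrt\lambda)$. Its Taylor coefficients satisfy $\|H_k(g)\|\le A\varrho^{-k}/(1-\sqrt\lambda)$, and for $g\in\cK$ they sum to $G(F(g))$.

It remains to bound the degree. The coefficient $H_k$ is a finite sum of multilinear forms, each with at most $A(k+1)$ arguments. Each argument is either $\sum_{i\le k_0}F_i(g)$, of degree at most $A(k_0+1)$, or some $F_i(g)$ with $i>k_0$, of degree at most $2Ai$. The indices $i$ of the second kind sum to at most $k$. Hence $\deg H_k\le A^2(k_0+1)(k+1)+2Ak$.
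\end{proof}

\subsection{The estimator $\hat V$}

\begin{proof}[Proof of Lemma~\ref{lem:ustat}]
Let $g$ be a random holomorphic function on $\Omega_\rho$ and $q\ge1$. Apply the sub-mean value inequality for $|g|^q$ on balls of radius $\rho/2$. Since $\Omega_\rho$ lies in a ball of radius $2$ in $\R^{2P}$, this gives
\begin{equation}\label{eq:submean}
\E\|g\|^q\le(4/\rho)^{2P}\sup_{z\in\Omega_\rho}\E|g(z)|^q,
\end{equation}
where $\|\cdot\|$ is the norm of $\cH$. In particular $\E\|Y_1\|^2<\infty$, and $\E Y_1=\mu$ in the separable space $\cH$. Write $\tilde Y_i=Y_i-\mu$ and $n=P+m$.

\emph{Step 1: a bound for multilinear forms.} We claim that every bounded symmetric $j$-linear form $B$ on $\cH$, with $1\le j\le m$, satisfies
\begin{equation}\label{eq:form}
\E\big|B[\tilde Y_1,\dots,\tilde Y_j]\big|^2\le\|B\|^2\,\frac{(16n/\rho^2)^{j-1}}{(j-1)!}.
\end{equation}
Let $(\eta_k)$ be a real orthonormal basis of the centred square-integrable functions of $Y_1$. Set $e_k(z)=\E[f(X_1,z)\eta_k(Y_1)]$, which is holomorphic on $\Omega_\rho$. By Parseval's identity, the left side of \eqref{eq:form} equals $\sum_{k_1,\dots,k_j}|B[e_{k_1},\dots,e_{k_j}]|^2$. It suffices to bound this sum with all indices restricted to an arbitrary finite set.

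Bessel's inequality gives $\sum_k|e_k(z)|^2\le1$ for every $z$. Thus $\|\sum_ka_ke_k\|\le1$ whenever $\sum_k|a_k|^2\le1$. By duality,
\begin{equation}\label{eq:weak}
\sum_k|\ell(e_k)|^2\le\|\ell\|^2\qquad\text{for all }\ell\in\cH^*.
\end{equation}
Let $Z=\sum_k\gamma_ke_k$, where the $\gamma_k$ are independent standard complex Gaussians. Then $\E|Z(z)|^{2n}\le n!$. Since $n\ge P$, \eqref{eq:submean} gives $\E\|Z\|^{2n}\le(16n/\rho^2)^n$. Jensen's inequality then gives $\E\|Z\|^{2(j-1)}\le(16n/\rho^2)^{j-1}$.

We have $\E\gamma_k\gamma_l=0$ and $\E\gamma_k\bar\gamma_l=\delta_{kl}$. Wick's formula and the symmetry of $B$ therefore yield, for each $k_1$,
\[
\E\big|B[e_{k_1},Z,\dots,Z]\big|^2=(j-1)!\sum_{k_2,\dots,k_j}\big|B[e_{k_1},\dots,e_{k_j}]\big|^2.
\]
Sum over $k_1$ and apply \eqref{eq:weak} to $\ell=B[\,\cdot\,,Z,\dots,Z]$, whose norm is at most $\|B\|\|Z\|^{j-1}$. This proves \eqref{eq:form}.

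\emph{Step 2: bias and variance.} Truncate the expansion of $V$ after $\lceil C\log(1/\eps)\rceil$ terms, so that $|Q(\mu)-V(\mu)|\le\eps/2$. We may take the degree bound $m$ to satisfy $\log(1/\eps)\le m\le C\log(1/\eps)$, and \eqref{eq:T} ensures that $m\le T$. On the ball of radius $\delta$ about $\mu$ we have $|Q|\le A/(1-\lambda)$, whatever the truncation. By \eqref{eq:cauchy}, the forms $B_j=D^jQ(\mu)/j!$ satisfy $\|B_j\|\le C^j$ for $j\ge1$.

Substitute $Y_i=\mu+\tilde Y_i$ in \eqref{eq:ustat} and use $\binom{T-j}{k-j}/\binom Tk=\binom kj/\binom Tj$. Before the real part is taken, the sum equals
\[
Q(\mu)+\sum_{j=1}^m\binom Tj^{-1}\sum_{i_1<\dots<i_j}B_j[\tilde Y_{i_1},\dots,\tilde Y_{i_j}].
\]
The random terms are centred, and terms with different index sets are orthogonal. Now use \eqref{eq:form}, together with $\binom Tj\ge(T/j)^j$ and $j^j/(j-1)!\le(2e)^j$. For a constant $C_1$ we obtain
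\[
\operatorname{Var}\hat V\le\sum_{j=1}^m\frac{C_1^j\,n^{j-1}}{T^j}.
\]

\emph{Step 3: the sample size.} The $j$th term is at most $4^{-j}\eps^2$ if $T\ge4C_1n^{1-1/j}\eps^{-2/j}$. The logarithm of this threshold is affine in $1/j$, so we need only check $j=1$ and $j=m$. The first case requires $T\ge4C_1\eps^{-2}$. In the second, $\eps^{-2/m}\le e^2$ and $n^{1-1/m}\le P^{1-1/m}+m$. Both requirements follow from \eqref{eq:T}, and the mean squared error is then at most $\eps^2/4+\eps^2/3$. For the last claim of the lemma, take $\eps$ to be a large constant multiple of $T^{-1/2}$.
\end{proof}

\subsection{Flat directions}

\begin{proof}[Proof of Lemma~\ref{lem:pin}]
Along a gradient flow $x(t)$ in $\Phi$, and while $0<\Delta\le\nu$, the PL inequality gives
\begin{equation}\label{eq:length}
\frac{d}{dt}\Delta\le-2\nu\Delta,\qquad -\frac d{dt}\sqrt\Delta=\frac{|\nabla\mu|^2}{2\sqrt\Delta}\ge\sqrt{\nu/2}\,|\dot x|.
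\end{equation}
Consider any $x$ with $|x|\le\frac34$ and $\Delta(x)\le\Delta(\phi)$, and note that $\Delta(\phi)\le\nu$. The flow from $x$ has length at most $\sqrt{2\Delta(x)/\nu}\le R<\frac14$. It therefore stays in the interior of $\Phi$ and converges to an interior minimizer $x^*$, with
\begin{equation}\label{eq:errorbound}
|x-x^*|\le\sqrt{2\Delta(x)/\nu}\le\min\{R,\ |\nabla\mu(x)|/\nu\}.
\end{equation}

\emph{Part 1.} Apply this with $x=\phi$ to obtain a minimizer $\phi^*$ within distance $R$. Then $|\nabla\mu(\phi)|\le LR$. The matrix $\nabla^2\mu(\phi^*)$ is positive semidefinite. Let $u$ be a unit eigenvector with eigenvalue $a>0$. The PL inequality at $\phi^*+\zeta u$ reads $a^2\zeta^2\ge\nu a\zeta^2+o(\zeta^2)$ as $\zeta\to0$, so $a\ge\nu$. The matrix $H\triangleq\nabla^2\mu(\phi)$ is within $LR\le\nu/4$ of $\nabla^2\mu(\phi^*)$. By Weyl's inequality its eigenvalues lie in $J$.

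\emph{Part 2.} Let $\tilde h(w)=\mu(\phi+w)+\frac12w^\top\Pi w$. Since $H+\Pi\succeq\frac{3\nu}4I$, this function is $\nu/2$-strongly convex on the ball $|w|\le\nu/(4L)$. Its minimizer $w^\circ$ on that ball satisfies
\[
|w^\circ|\le2|\nabla\tilde h(0)|/\nu\le2LR/\nu<\nu/(4L),
\]
so $w^\circ$ is a critical point. Put $x=\phi+w^\circ$ and $v=\nabla\mu(x)$. Then $v=-\Pi w^\circ$, and hence $v=\Pi v$.

We have $|x|\le\frac34$ and $\mu(x)\le\tilde h(w^\circ)\le\tilde h(0)=\mu(\phi)$, so \eqref{eq:errorbound} applies to $x$. Write $v=\bar H(x-x^*)$, where $\bar H$ is the average Hessian on the segment from $x^*$ to $x$. This segment lies within $3LR/\nu\le\nu/(4L)$ of $\phi$, so $\|\bar H-H\|\le\nu/4$. Since also $\|\Pi H\|\le\nu/4$,
\[
|v|=|\Pi\bar H(x-x^*)|\le\frac\nu2|x-x^*|\le\frac{|v|}2.
\]
Thus $v=0$. It follows that $\Pi w^\circ=0$ and, by \eqref{eq:errorbound}, that $x=x^*$. Therefore $\tilde h(w^\circ)=\mu^*$.
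\end{proof}

\subsection{Two expandable maps}

\begin{proof}[Proof of Lemma~\ref{lem:maps}]
\emph{Part 1.} We first expand the penalty. The matrix $S=\nabla^2h(0)-\frac\nu2I$ is a continuous affine function of $h$. For $h\in\cS$ it is real symmetric, and its eigenvalues have modulus in $[\nu/4,\Lambda]$ for some $\Lambda=\Lambda(M,\rho)\ge1$. The binomial series gives
\[
\Pi_h=\frac12\left(I-S(S^2)^{-1/2}\right)=\frac12I-\frac1{2\Lambda}\sum_{k\ge0}\binom{-1/2}kS\left(\frac{S^2}{\Lambda^2}-I\right)^k.
\]
The $k$th term has degree at most $2k+1$ in $h$, and its binomial coefficient has modulus at most one. On $\cS$ we have $\|S^2/\Lambda^2-I\|\le1-\nu^2/(16\Lambda^2)$. On $\cS^\delta$, for a small constant $\delta$, this norm is at most $1-\nu^2/(32\Lambda^2)$. So the map $h\mapsto h+\frac12w^\top\Pi_hw$ is expandable on $\cS$. Its image lies in the convex set
\[
\mathcal C=\left\{u\in\cG\text{ real}:\ \|u\|\le M+1,\ |\nabla u(0)|\le b,\ \nabla^2u(0)\succeq\tfrac{3\nu}4I\right\}.
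\]

We next expand the minimum on $\mathcal C$. Let $L'=L'(M,\rho)$ bound the third derivative on $|w|\le\rho/8$ of every $u\in\cG$ with $\|u\|\le M+2$. Set $r=\min\{\rho/8,\nu/(4L')\}$ and $b=\nu r/16$. For a small constant $\delta\le1$, every $u\in\mathcal C^\delta$ satisfies $|\nabla u(0)|\le2b$ and $\|\nabla^2u(0)^{-1}\|\le2/\nu$. The map
\[
w\mapsto w-\nabla^2u(0)^{-1}\nabla u(w)
\]
is then $\frac12$-Lipschitz on the complex ball $|w|\le r$, and it moves the origin by at most $r/4$. It therefore maps this ball into itself and has a unique fixed point $w(u)$ there. The iterates started at $0$ are holomorphic in $u$ and converge uniformly. So $u\mapsto u(w(u))$ is holomorphic and bounded on $\mathcal C^\delta$, and it is expandable on $\mathcal C$ by part 1 of Lemma~\ref{lem:calculus}.

For $u\in\mathcal C$, the point $w(u)$ is a real critical point, and $u$ is $\nu/2$-strongly convex on the real ball of radius $r$. Hence $u(w(u))$ is the minimum over that ball. Part 2 of Lemma~\ref{lem:calculus} now shows that $W$ is expandable.

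\emph{Part 2.} Multiplying $g$ by a number in $[0,1]$ only slows down its flow, so $\cK_t$ is star-shaped about $0$. Let $g\in\cK_t$ and $\|\tilde g-g\|<\delta\triangleq\frac\rho8e^{-Lt}$. While $z_{\tilde g}$ lies in the convex set $\Omega_{\rho/4}$, we have
\[
|\dot z_{\tilde g}-\dot z_g|\le L|z_{\tilde g}-z_g|+L\delta.
\]
By Gr\"onwall's inequality, $z_{\tilde g}$ exists on $[0,t]$ and stays within $\rho/8$ of $z_g$. The vector field is jointly holomorphic in $(z,\tilde g)$, so $z_{\tilde g}(t)$ is holomorphic in $\tilde g$. Thus $\tilde g\mapsto\tilde g(z_{\tilde g}(t)+\cdot)$ maps $\cK_t^\delta$ into the ball of radius $2$ in $\cG$. It is holomorphic, because it is bounded and all its point evaluations are holomorphic. Part 1 of Lemma~\ref{lem:calculus} completes the proof.
\end{proof}

\section{Details for convergence rates}\label{app:rates}

Given $L$ and the constants $b,r$ of Lemma~\ref{lem:maps}, define
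\begin{equation}\label{eq:Delta1}
\Delta_1=\frac\nu2\min\left\{\frac{\nu^2}{12L^2},\ \frac bL,\ \frac{\nu r}{2L}\right\}^2.
\end{equation}
Since $|\mu^*|\le1$, we clip all estimators to $[-1,1]$. This cannot increase the error, and it bounds the error by $2$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $M=1$ and $L=L(\rho)$. Suppose that $|\phi|\le\frac12$ and $\Delta(\phi)\le\Delta_1$. By Lemma~\ref{lem:pin}, $\mu(\phi+\cdot)$ belongs to $\cS$, and the penalized function has a critical point with value $\mu^*$ in the real ball of radius $r$. That function is convex on the ball, so
\begin{equation}\label{eq:exact}
\mu(\phi+\cdot)\in\cS\qquad\text{and}\qquad W\big(\mu(\phi+\cdot)\big)=\mu^*.
\end{equation}

\emph{Part 1.} Put $\alpha=\Delta_1/3$. Take an $(\alpha/L)$-net of the ball $|\phi|\le\frac12$ with at most $(3L/\alpha)^P$ points. Since $\mu$ is $L$-Lipschitz, some net point has $\Delta\le\alpha$. Split the first half of the sample into blocks of size $\lceil4/\alpha^2\rceil$. At each net point, estimate $\mu$ by the median of the block means. Let $\hat\phi$ be the net point with the smallest estimate.

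By Chebyshev's inequality, each block mean is within $\alpha$ of its expectation with probability at least $\frac34$. By Hoeffding's inequality and a union bound, all the medians are within $\alpha$ except with probability $(3L/\alpha)^Pe^{-cT}$. This is at most $e^{-cT/2}$ when $T\ge CP$. Outside this event, $\Delta(\hat\phi)\le3\alpha=\Delta_1$.

Now condition on $\hat\phi$. The map $g\mapsto g(\hat\phi+\cdot)$ from $\cH$ to $\cG$ is linear with norm at most one. So $V(g)=W(g(\hat\phi+\cdot))$ is expandable on the preimage of $\cS$, with the same constants as $W$. Let $\hat\mu$ be the estimator of Lemma~\ref{lem:ustat} for $V$, computed from the second half of the sample. By \eqref{eq:exact},
\[
\E(\hat\mu-\mu^*)^2\le C/T+4e^{-cT/2}\le C/T.
\]

\emph{Part 2.} Let $\cK$ be the set of all real $g\in\cH$ with $\|g\|\le1$ that satisfy Assumptions~\ref{ass:pl} and~\ref{ass:flow}. For these objectives, \eqref{eq:length} gives $\Delta(\phi(t))\le\nu e^{-2\nu(t-\tau)}$ when $t\ge\tau$. Fix $t=t(\rho,\nu,\tau)$ so that this is at most $\Delta_1$. By \eqref{eq:exact},
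\[
\min_\Phi g=W\big(g(z_g(t)+\cdot)\big)\qquad\text{for all }g\in\cK.
\]
We have $\cK\subset\cK_t$, and the inner map sends $\cK$ into $\cS$. Lemma~\ref{lem:maps} and part 2 of Lemma~\ref{lem:calculus} therefore show that the minimum is expandable on $\cK$. Lemma~\ref{lem:ustat} gives the result.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:curve}]
Evaluating the map in part 2 of Lemma~\ref{lem:maps} at $w=0$ shows that $g\mapsto g(z_g(t))$ is expandable on $\cK_t$. Lemma~\ref{lem:ustat} gives the first claim. If $\mu$ is convex with a minimizer $|\phi^*|\le\frac14$, then $\frac d{dt}|\phi(t)-\phi^*|^2\le-2\Delta(\phi(t))$. Hence $|\phi(t)|\le\frac12$ for all $t$. Since $\Delta(\phi(t))$ is nonincreasing, we also get $\Delta(\phi(t))\le1/(32t)$. Apply the first claim with $t=1/\eps$ and accuracy $\eps/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
The $L^2$ bounds make the derivatives of $f$ uniformly integrable. By Fubini's theorem, $D^j\mu=\E D^jf(X,\cdot)$ for $j<s$. In particular, Lemma~\ref{lem:pin} applies with $L=1$. Condition on $\phi_K$ and form the Taylor polynomials
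\[
\tilde f(x,w)=\sum_{j<s}\frac1{j!}D^jf(x,\phi_K)[w,\dots,w],\qquad h(w)=\E\tilde f(X,w).
\]
Splitting $w$ into real and imaginary parts shows that $\|\tilde f(X,w)\|_2\le M\triangleq e^3$ for complex $|w|<2$. So $\tilde f/M$ satisfies Assumption~\ref{ass:analytic} with $\rho=1$. Take $\cS$, $W$ and $\Delta_1$ for these values of $M$, $\rho$ and $L$. Let $\hat\mu$ be the estimator of Lemma~\ref{lem:ustat} for the integrand $\tilde f/M$ and the expandable functional $g\mapsto W(Mg)$.

Suppose that $\Delta(\phi_K)\le\Delta_1$. The functions $h$ and $\mu(\phi_K+\cdot)$ have the same gradient and Hessian at $0$, so $h\in\cS$ by Lemma~\ref{lem:pin}. The conditional $L^2$ distance from $\hat\mu$ to $W(h)$ is then at most $CN^{-1/2}$.

Let $w^\circ$ be the point given by Lemma~\ref{lem:pin}, so that $|w^\circ|\le\min\{r,C\Delta(\phi_K)^{1/2}\}$. Write $u=h+\frac12w^\top\Pi_hw$. Taylor's theorem gives $|u(w^\circ)-\mu^*|\le|w^\circ|^s$ and $|\nabla u(w^\circ)|\le|w^\circ|^{s-1}$. Strong convexity of $u$ gives
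\[
0\le u(w^\circ)-W(h)\le|\nabla u(w^\circ)|^2/\nu\le|w^\circ|^s/\nu.
\]
Hence $|W(h)-\mu^*|\le C\Delta(\phi_K)^{s/2}$.

If instead $\Delta(\phi_K)>\Delta_1$, the error is at most $2\le C\Delta(\phi_K)^{s/2}$. Averaging the squared error over $\phi_K$ completes the proof.
\end{proof}

\section{Details for lower bounds}\label{app:lower}

We prove Theorem~\ref{thm:lower} using three standard facts.
\begin{enumerate}
\item[(a)] Suppose that $\mu^*$ is constant under each of two priors, and that the two values differ by at least $\Gamma$. If the two laws of the data are within $\frac13$ in total variation, then every estimator has worst-case $L^2$ error at least $\Gamma/4$. This is Le Cam's two-point bound. Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, it suffices that $1+\chi^2\le1.44$.
\item[(b)] If $\zeta$ is the centred average of $P$ independent $\pm1$ variables, then $\E e^{t\zeta^2}\le(1-2t/P)^{-1/2}$ for $0\le t<P/2$. This follows from Hoeffding's lemma by Gaussian integration.
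\item[(c)] Let $\xi$ be a uniform sign, observed through $\sqrt\gamma\,\xi+G$ with $G\sim N(0,1)$ and $\gamma\le1$. Its posterior mean is $\tanh(\gamma\xi+\sqrt\gamma\,G)$, which has second moment at most $\gamma^2+\gamma\le2\gamma$.
\end{enumerate}
Put $\kappa=\frac1{32}$. Every integrand below is a polynomial in $\phi$. If $X$ is a Gaussian tensor of order $k$ with identity covariance and mean of norm at most one, then $\|\langle X,z^{\otimes k}\rangle\|_2\le\sqrt2|z|^k$. Using this with $|z|\le2$ verifies Assumption~\ref{ass:analytic} in each case, for every $\rho\le1$.

Note also that a $\kappa$-strongly convex $\mu$ with $|\mu|\le1$ and a minimizer of norm at most $\frac14$ satisfies Assumptions~\ref{ass:pl} and~\ref{ass:flow}, whenever $\nu\le\kappa$ and $\tau\ge16\log(2/\nu)$. Indeed, its flow never moves away from the minimizer, and $\Delta(\phi(t))\le2e^{-2\kappa t}$.

\paragraph{The term $\eps^{-2}$}
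Take $f(x,\phi)=\kappa(\frac12\phi^\top\phi+x)$, with $X\sim N(0,1)$ or $X\sim N(1/(2\sqrt T),1)$. By Pinsker's inequality the laws of the data are within $\frac14$ in total variation. Fact (a) gives $\eps\ge\kappa/(8\sqrt T)$. This applies to both parts 1 and 2, so it remains to prove the terms involving $P$.

\paragraph{Part 1}
Let $a$ be uniform on $\{\pm P^{-1/2}\}^P$ and let $\beta\in\{0,1\}$ index the two priors. Take
\[
X\sim N(\beta a^{\otimes3},I),\qquad f(X,\phi)=\kappa\left(\tfrac18\phi^\top\phi+\tfrac54(\phi^\top\phi)^2-\langle X,\phi^{\otimes3}\rangle\right).
\]
In the coordinates $x=a^\top\phi$ and $v=|\phi-xa|$, we have
\[
\mu/\kappa=\tfrac18(x^2+v^2)+\tfrac54(x^2+v^2)^2-\beta x^3,
\]
and $|\nabla\mu|$ equals the norm of the gradient in $(x,v)$. The function is increasing in $|v|$. For $\beta=0$ its unique minimum is $0$, at the origin. For $\beta=1$ its critical points on the axis $v=0$ are $x=0,\frac1{10},\frac12$, and its unique minimum is $-\frac1{64}$, at $(\frac12,0)$. In both cases the Hessian at the minimum is positive definite. These two functions of two variables do not depend on $P$, so Assumption~\ref{ass:pl} holds for all $\nu$ below an absolute constant $\nu_0\le\kappa$.

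Let $a'$ be an independent copy of $a$. For $T\le P/4$, fact (b) shows that the laws of the data satisfy
\[
1+\chi^2=\E\exp\big(T(a^\top a')^3\big)\le\E\exp\big(T(a^\top a')^2\big)\le\sqrt2.
\]
By (a), an error below $\kappa/256$ requires $T>P/4$.

\paragraph{Part 2}
Keep $a$ and $\beta$, and let $k\ge2$ be even. Let $X=(X',X'')$, where $X'\sim N(a,I)$ and $X''\sim N(\beta a^{\otimes k},I)$ are independent given $a$. Take
\begin{equation}\label{eq:hard}
f(X,\phi)=\kappa\left(\tfrac12\phi^\top\phi-\tfrac14\phi^\top X'+\langle X'',(\phi/4)^{\otimes k}\rangle\right).
\end{equation}
Then $\mu/\kappa=\frac12|\phi-a/4|^2-\frac1{32}+\beta(a^\top\phi/4)^k$. So $\mu$ is $\kappa$-strongly convex, with minimizer $xa$ for some $x\in[0,\frac14]$. Considering $x\le\frac18$ and $x\ge\frac18$ separately shows that the two optimal values differ by
\[
\kappa\min_x\left\{\tfrac12(x-\tfrac14)^2+(x/4)^k\right\}\ge\kappa\,32^{-k}.
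\]

Suppose that $T\le P^{k/(k+1)}/16$, and put $\gamma=T/P\le\frac1{16}$. The law of $X'_1,\dots,X'_T$ does not depend on $\beta$. Let $a$ and $a'$ be conditionally independent draws from the posterior given these variables. Then
\[
1+\chi^2=\E\exp\big(T(a^\top a')^k\big).
\]
The overlap $a^\top a'$ is an average of $P$ independent signs, and by (c) its mean lies in $[0,2\gamma]$. Let $\zeta$ be its deviation from that mean. If $|\zeta|\le2\gamma$, then $|a^\top a'|\le4\gamma$. Otherwise $|a^\top a'|\le\min\{1,2|\zeta|\}$. In both cases $(a^\top a')^k\le(4\gamma)^k+4\zeta^2$. Moreover $T(4\gamma)^k\le4^k16^{-k-1}\le\frac1{256}$. By (b),
\[
1+\chi^2\le e^{1/256}(1-8\gamma)^{-1/2}\le e^{1/256}\sqrt2<1.44.
\]
By (a), an error below $\kappa\,32^{-k}/4$ requires $T>P^{1-1/(k+1)}/16$. Choose the largest even $k$ with $\eps<\kappa\,32^{-k}/4$. For $\eps\le\eps_0$ we have $k\ge2$ and $k+1\ge c\log(1/\eps)$, which proves part 2.

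\paragraph{Part 3}
Use \eqref{eq:hard} with $\beta=0$. Now let $a$ be uniform on $\{\pm\sigma\}^P$, where $\sigma^2=1/(4\max\{P,K\})$. By (c) with $\gamma=K\sigma^2\le\frac14$, each coordinate of $a$ has expected posterior variance at least $\sigma^2/2$ after $K$ samples. The evaluation sample is independent of $\phi_K$, so the bias of a two-stage estimator, averaged over $a$, is
\[
\E\Delta(\phi_K)=\frac\kappa{32}\E|4\phi_K-a|^2\ge\frac{\kappa P\sigma^2}{64}=\frac\kappa{256}\min\{1,P/K\}.
\]
For $\eps<\kappa/256$ this forces $K\ge\kappa P/(256\eps)$. \qed

\end{document}
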